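# A $t/\ln t$ Law for Joint-Wise Relative-Threshold Triggering of Damped Euler–Lagrange Systems under Constant Load

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies how often an event-triggered barrier controller transmits after the prescribed time, when an Euler–Lagrange system only holds a load. If a relative threshold $\alpha$ is applied joint by joint and monitored continuously, the logarithm of each held torque follows a rigid circle rotation. The trigger thereby searches for the unknown load.

Near a stable loaded equilibrium, under a damping condition and for small rational $\alpha$, a joint with restoring stiffness transmits only finitely often. A cyclic joint transmits $O(t/\ln t)$ times up to time $t$, and for almost every initial torque this order is attained along a sequence of times. With a small monitoring period $h$, the first conclusion persists and the second becomes a long-run rate $O(1/\ln(1/h))$. Under continuous monitoring, a dense countable set of thresholds instead gives a cyclic joint a positive rate for almost every initial torque.

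For one sufficiently damped joint under the static barrier law, we compute the exact constant for almost every threshold and initial torque. With two or more joints, a threshold on the Euclidean norm can sustain a stable limit cycle for any $\alpha$.

## 1 Introduction

Event-triggered control saves communication by holding the input until it differs enough from the value that the controller requests. A common choice is the relative threshold [2], under which the tolerated difference grows with the held input. It has been combined with prescribed-time control of Euler–Lagrange (EL) systems in [1], [3]. In the periodic event-triggered control (PETC) scheme of Kashyap, Karnan, Jagtap and Keshavan [1], the absolute part of the threshold vanishes at the prescribed time $T$. After $T$ the threshold is purely relative, while a loaded robot still needs a nonzero torque. We ask how many updates it then takes to hold the load.

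The design studies [1]–[4] bound inter-event times from below, which gives $O(t)$ updates up to time $t$. For constant thresholds, limit cycles and their avoidance have been examined for linear plants [5], [6]. The studies [7]–[9] describe periodic, quasi-periodic and chaotic inter-event times, but for linear systems with scale-invariant rules at an unloaded origin. Table 1 summarises the comparison.

**Table 1.** Results on the long-run behaviour of events.

| Study | Plant | Threshold | Conclusion |
|---|---|---|---|
| [1]–[3] | nonlinear | relative, with offset | $O(t)$ updates |
| [4] | nonlinear | constant | $O(t)$ updates |
| [5], [6] | linear | constant | limit cycles or equilibria |
| [7]–[9] | linear, unloaded | scale-invariant | patterns of inter-event times |
| This article | damped, loaded EL | relative, per joint | finitely many, order $t/\ln t$, or order $t$ updates |

The controller of [1] has no integrator and no load estimate, so one might expect it to oscillate at a positive update rate. We show that the outcome depends on the arithmetic of $\alpha$. The contributions are as follows.

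1. For joint-wise triggering near a loaded equilibrium, small $\alpha$ and a damping condition, we prove finite or sublinear update counts at nonresonant thresholds. We also quantify the effect of periodic monitoring and small disturbances (Theorem 3.1).
2. For one damped joint under the static barrier law and continuous monitoring, we remove the smallness of $\alpha$. We characterise the thresholds with zero update rate and obtain the sharp constant almost everywhere (Theorem 3.3).
3. For the norm rule with continuous monitoring and $n\ge2$, we construct a robust limit cycle for each $\alpha$ (Proposition 3.4).

Several tools are borrowed. Circle maps are used in [8], [9] for the direction of a planar state, and rotations are classical in sigma–delta modulation [10]. The block estimate in Lemma 2.5 is the standard way to sum reciprocals along a rotation (see [11]). The map in Proposition 3.4 is a variable-step form of normalised gradient descent, whose two-cycles are studied in [12]. No theorem of [1] is used.

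Section 2 states the problem and introduces the rotation. Section 3 proves the results, Section 4 discusses them, and Section 5 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $\langle\phi\rangle$ is the distance from $\phi$ to the nearest integer. The letters $c,C$ denote positive constants that may change from line to line. A subscript $\alpha$ marks dependence on $\alpha$.

## 2 Methodology

### 2.1 Problem Statement

Place the time origin at $T$ and the constant reference at $q=0$. Consider
$$M(q)\ddot q+\mathcal C(q,\dot q)\dot q+F\dot q+G(q)+d(t)=u,\qquad q\in\mathbb R^n. \tag{1}$$
Here $M>0$ and $G$ are smooth, $\mathcal C$ is the Coriolis matrix of $M$, and $F$ is a constant friction matrix. Constant disturbances are included in $G$. The remainder $d$ is measurable, with $\|d(t)\|\le\eta$.

After $T$, the adaptive barrier policy of [1] reads
$$u_c=\operatorname{sat}\Big(-\frac{\rho(\Upsilon+2\gamma_2\|\zeta\|)}{\omega-\|\xi\|}\,\xi\Big),\qquad \xi=\dot q+Kq,\qquad \dot\zeta=\gamma_1(\xi-\zeta). \tag{2}$$
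The matrix $K$ is positive diagonal, $\Upsilon=4\max\{1,\|q\|,\|\dot q\|,\|q\|\|\dot q\|\}$, and sat clips to the input box. The filter state of [1] is $\chi=\gamma_2(-\zeta,\zeta)$. We take $\rho,\omega,\gamma_1>0$ and $\gamma_2\ge0$.

The trigger is evaluated with period $h$, where $h=0$ means continuous monitoring. We consider two rules with $0<\alpha<1$:
$$\text{norm rule:}\quad u\leftarrow u_c\ \text{ when }\ \|u_c-u\|\ge\alpha\|u\|, \tag{3}$$
$$\text{joint-wise rule:}\quad u_i\leftarrow u_{c,i}\ \text{ when }\ |u_{c,i}-u_i|\ge\alpha|u_i|. \tag{4}$$
Rule (3) is that of [1] after $T$, and the two rules agree for $n=1$. Initial data consist of a state and a held torque at which the rule is inactive. Rule (4) is used unless stated otherwise.

**Assumption 2.1.** The loop with $u=u_c$ and $d=0$ has an equilibrium $(q^*,0,\zeta^*)$ with Hurwitz linearisation, $\|q^*\|<1$ and $\|Kq^*\|<\omega$. The load $g=G(q^*)$ is interior to the input box and has no zero component.

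The law (2) is smooth near this equilibrium. Put
$$x=(q-q^*,\dot q,\zeta-\zeta^*),\quad z_j=\frac{u_j}{g_j}-1,\quad v_j=\frac{u_{c,j}}{g_j}-1,\quad w=z-v.$$
Then
$$\dot x=A_0x+Bz+O(\|x\|^2+\|z\|^2+\eta),\qquad v=Hx+O(\|x\|^2). \tag{5}$$
Let $B_j$ be the columns of $B$ and $H_j$ the rows of $H$. The closed-loop matrix is $A=A_0+BH$, and holding torque $i$ fixed gives $A_i=A-B_iH_i$.

Joint $i$ is called *stiff* if $A_i$ is Hurwitz. It is called *cyclic* if $M$ is independent of $q_i$, $G_i$ is constant, and $A_i$ has a simple zero eigenvalue with all other eigenvalues in the open left half-plane. The first two requirements hold, for example, for the vertical-axis base joint of a serial arm under a constant disturbance.

Trigger errors of unit size drive the linearised loop within the compact, convex, symmetric, invariant set
$$\mathcal R=\Big\{\int_0^\infty e^{As}Bw(s)\,ds:\ |w_j(s)|\le1\Big\}.$$
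If joint $i$ transmits exactly its load and then holds it, the linearised motion is
$$\dot y=A_iy+\sum_{j\ne i}B_jw_j,\qquad |w_j|\le1,\quad y(0)\in\mathcal R,\quad H_iy(0)=0. \tag{6}$$

**Definition 2.2.** Let $\Lambda_i=\max_{y\in\mathcal R}|H_iy|$, and let $\Gamma_i$ be the supremum of $|H_iy(t)|$ over $t\ge0$ and all solutions of (6). Joint $i$ satisfies the *damping condition* if $\Lambda_i<2$ and $\Gamma_i<1$.

The first inequality keeps the requested torque within two thresholds of the load. The second says that residual motion alone cannot fire the trigger. Neither involves $\alpha$, and Proposition 3.2 gives sufficient conditions for both.

*Problem:* Determine the growth of $N_i(t)$, the number of updates of joint $i$ in $(0,t]$.

### 2.2 Phase of the Held Torque

Fix a joint $i$. Let $t_0=0$, let $t_1<t_2<\cdots$ be its events, and let $u^k$ be the torque held from $t_k$. Put $\tau_k=t_{k+1}-t_k$, with $\tau_k=\infty$ after a last event. Define
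$$L=\ln\frac{1+\alpha}{1-\alpha},\qquad \theta=\frac{\ln(1+\alpha)}{L},\qquad \phi_k=\frac1L\ln\Big|\frac{u^k}{g_i}\Big|.$$

We call $\alpha$ *resonant* if $\theta$ is rational. Equivalently, $(1+\alpha)^a(1-\alpha)^b=1$ for some positive integers $a,b$. We call $\alpha$ *Diophantine with exponent $p$* if $\langle j\theta\rangle\ge c_\alpha j^{-p}$ for all $j\ge1$.

**Lemma 2.3.** Let $h=0$ and $u^0\ne0$. For any continuous signal $u_{c,i}$,
$$\phi_k\equiv\phi_0+k\theta\pmod 1. \tag{7}$$
In particular, for nonresonant $\alpha$ no torque value is transmitted twice.

*Proof:* By continuity, $u^{k+1}=(1\pm\alpha)u^k$. The two possible increments of $\phi_k$ are $\theta$ and $\theta-1$. ∎

The plant and controller choose the direction of each update, but they have no influence on the phase modulo one.

**Lemma 2.4.** The resonant thresholds are countable and dense in $(0,1)$. Almost every $\alpha$ is Diophantine with every exponent $p>1$. Every rational $\alpha$ is Diophantine with some exponent.

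*Proof:* The map $\alpha\mapsto\theta$ is analytic and nonconstant. This gives the first claim and shows that preimages of null sets are null. The second claim then follows from the Borel–Cantelli lemma, since $\sum j^{-p}<\infty$.

Let $\alpha=r/s$ in lowest terms, and let $l$ be the integer nearest to $j\theta$, so that $0\le l\le j$. Then
$$L(j\theta-l)=(j-l)\ln(1+\alpha)+l\ln(1-\alpha).$$
This is nonzero, because $s>1$ is coprime to $(s+r)^{j-l}(s-r)^l$. By [13, Theorem 3.1], a nonzero integer combination of fixed logarithms of algebraic numbers, with coefficients bounded by $J\ge2$, has modulus at least $J^{-p}$ for some $p$ independent of $J$. ∎

Below, $Q$ denotes a sufficiently large denominator of a continued-fraction convergent $P/Q$ of $\theta$, so $|\theta-P/Q|\le Q^{-2}$. The largest denominator $Q\le X$ satisfies $\langle Q\theta\rangle<1/X$. Hence, for Diophantine $\alpha$ with exponent $p$,
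$$(c_\alpha X)^{1/p}\le Q\le X. \tag{8}$$

**Lemma 2.5.** Let $\alpha$ be nonresonant, and suppose that $\langle\phi_{k+1}-\phi_k-\theta\rangle\le\epsilon$ for $k\ge k_0$.

(a) If $Q^2\epsilon\le1$, any $Q$ consecutive phases with $k\ge k_0$ include one with $\langle\phi_k\rangle\le3/Q$.

(b) If also $\tau_k\ge c_1/(\langle\phi_k\rangle+\epsilon)$ for $k\ge k_0$, then
$$N_i(t)\le k_0+Q+\frac{2t}{c_1\ln Q}.$$

(c) Suppose that $\epsilon=k_0=0$ and $\tau_k\le c_2/\langle\phi_k\rangle$. For $\phi_0$ outside a null set depending only on $\theta$,
$$\limsup_{t\to\infty}\frac{N_i(t)\ln t}{t}\ge\frac1{2c_2}.$$

(d) In (c), suppose further that $\tau_k\langle\phi_k\rangle\to c_\pm>0$ as $\phi_k\to0^\pm$ modulo one, and that $\alpha$ is Diophantine with every exponent $p>1$. Then this upper limit equals $1/(c_++c_-)$.

*Proof:* In a block of $Q$ indices, $\phi_{k+l}$ is within $2/Q$ of $\phi_k+lP/Q$ modulo one. The phases can therefore be matched bijectively with the points $j/Q$, $-Q/2<j\le Q/2$, with displacement at most $3/Q$. This proves (a).

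Call an index *regular* if its partner has $|j|\ge4$. All but seven indices of the block are regular, and regular indices have $\langle\phi_k\rangle\ge1/Q$. Comparison with $\sum_jQ/(j\pm3)$ gives, on each side of zero separately,
$$\sum_{\text{regular}}\frac1{\langle\phi_k\rangle}=Q\ln Q+O(Q). \tag{9}$$
Under (b), since $\epsilon\le1/Q$, each block lasts at least $\frac12c_1Q\ln Q$. Counting complete blocks proves (b).

For (c), the set of $\phi_0$ modulo one with $\min_{k<Q}\langle\phi_k\rangle\le1/(Q\sqrt{\ln Q})$ has measure at most $2/\sqrt{\ln Q}$. This tends to zero, so almost every $\phi_0$ avoids the set for infinitely many $Q$. For those $Q$, the seven remaining indices of the first block contribute $O(Q\sqrt{\ln Q})$ to its duration. Hence $t_Q\le(2c_2+o(1))Q\ln Q$, which proves (c).

For (d), indices whose phases stay a fixed distance from zero contribute $O(Q)$ to the duration of a block. By (9), the regular indices therefore contribute $(c_++c_-+o(1))Q\ln Q$, uniformly over blocks. The argument for (c) now gives the lower bound $1/(c_++c_-)$. Counting blocks gives
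$$N_i(t)\le Q+\frac{t}{(c_++c_-+o(1))\ln Q}.$$
Take $X=t/\ln^2t$ in (8) and let $p\downarrow1$ to obtain the matching upper bound. ∎

## 3 Stability and Event-Count Analysis

**Theorem 3.1.** Consider (1), (2), (4) under Assumption 2.1. Let joint $i$ be stiff or cyclic and satisfy the damping condition. There are $\alpha_0>0$ and a neighbourhood $\mathcal N$ of the equilibrium with the following properties.

For $\alpha<\alpha_0$ and $h,\eta\le\alpha^2$, every solution starting in $\mathcal N$ is global, has no accumulation of events, and satisfies $\limsup\|x(t)\|\le C\alpha$. For each nonresonant $\alpha<\alpha_0$ there is $\epsilon_\alpha>0$ such that (i) and (ii) hold whenever $h+\eta\le\epsilon_\alpha$.

(i) If joint $i$ is stiff, it updates only finitely many times.

(ii) If joint $i$ is cyclic, then $N_i(t)=o(t)$ when $h=\eta=0$. If moreover $\alpha$ is Diophantine, in particular if it is rational, then for all such $h,\eta$ and all large $t$,
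$$N_i(t)\le\frac{C_\alpha\,t}{\ln\min\{t,\ 1/(h+\eta)\}}. \tag{10}$$

For a cyclic joint and $h=0$, the following lower bounds hold.

(iii) If $\eta=0$, then $\limsup N_i(t)\ln t/t>0$ for almost every initial torque $u^0$. If in addition $\alpha$ is resonant, then $\liminf N_i(t)/t>0$ for all but countably many $u^0$.

(iv) If $\alpha$ is nonresonant and $\eta>0$, some disturbance with $\|d\|\le\eta$ gives $\liminf N_i(t)/t\ge c_\alpha/\ln(1/\eta)$.

*Proof:* Constants without a subscript are independent of $\alpha$, $h$, $\eta$, the solution, and the number $\delta$ chosen in Step 3.

*Step 1: confinement.* While $x$ stays in a small fixed ball, each $z_j$ is an earlier value of $v_j$ or is within $O(\alpha)$ of $v_j(0)$. Thus $|z_j|\le1/2$ and $\dot v$ is bounded. This excludes accumulation of events and gives
$$|w_j|\le\alpha(1+z_j)+Ch\le C\alpha.$$
By (5), $\dot x=Ax+O(\|x\|^2+\alpha)$. For small $\alpha$, a quadratic Lyapunov function of $A$ yields a fixed invariant ellipsoid $\mathcal N$, and $\|x\|\le C\alpha$ after a transient.

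From then on $z$, $v$ and $\dot v$ are $O(\alpha)$. Hence
$$|w_j|\le\alpha(1+z_j)+C\alpha h\le\alpha+C\alpha^2,\qquad \dot x=Ax+Bw+O(\alpha^2). \tag{11}$$
Variation of constants gives, after a further transient,
$$\operatorname{dist}(x/\alpha,\mathcal R)\le C\alpha. \tag{12}$$
If joint $i$ has no later event, (i) and (ii) are immediate. Otherwise let $t_{k_0}$ be the first one, and take $k\ge k_0$ in Steps 2–4.

*Step 2: phases.* By (11), $|u^{k+1}/u^k-1|$ lies in $[\alpha,\alpha+C\alpha h]$. Since $L\ge2\alpha$,
$$\langle\phi_{k+1}-\phi_k-\theta\rangle\le Ch. \tag{13}$$
Just after an event $z_i=v_i$, so (12) gives $|\phi_k|\le\Lambda_i/2+C\alpha$. As $\Lambda_i<2$, the phase stays away from every nonzero integer. Consequently, on $[t_k,t_{k+1})$,
$$|z_i|\le C\alpha\langle\phi_k\rangle. \tag{14}$$
Also $\tau_k\ge c$, because $v_i$ must travel at least $\alpha/2$ at speed $O(\alpha)$.

*Step 3: a transmitted torque close to the load.* Suppose that $|z_i|\le\delta\alpha$ on $[t_k,t_{k+1})$. By (12), some $y'\in\mathcal R$ is within $C\alpha$ of $x(t_k)/\alpha$, and $|H_iy'|\le\delta+C\alpha$.

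If $H_iy'\neq0$, move $y'$ towards a point of $\mathcal R$ where $H_i$ has the opposite sign and modulus $\Lambda_i$. This gives $y(0)\in\mathcal R\cap\ker H_i$ within $C(\delta+\alpha)$ of $x(t_k)/\alpha$.

Let $y$ solve (6) with the actual signals $w_j(t_k+t)/\alpha$ clipped to $[-1,1]$, and put $\Delta(t)=x(t_k+t)-\alpha y(t)$. Until the next event of joint $i$, (5) and (11) give
$$\|\Delta(0)\|+\|\dot\Delta-A_i\Delta\|\le C\alpha(\delta+\alpha). \tag{15}$$

If the joint is stiff, then $\|\Delta\|\le C\alpha(\delta+\alpha)$, so
$$|w_i|\le\alpha\big(\Gamma_i+C(\delta+\alpha)\big).$$
For small fixed $\delta$ and $\alpha_0$, this stays below the threshold $\alpha(1+z_i)$. Thus $t_k$ is the last event.

Now choose $Q$ so large that $\langle\phi_k\rangle\le3/Q$ forces $|z_i|\le\delta\alpha$ in (14). If $Ch\le Q^{-2}$, Lemma 2.5(a) produces such an event among any $Q$ consecutive ones. This proves (i).

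*Step 4: the cyclic case.* Let $\pi=\big(M(q)\dot q+F(q-q^*)\big)_i/g_i$. The $i$-th Lagrange equation is the exact identity
$$\dot\pi=z_i-d_i/g_i. \tag{16}$$
Write $\pi=\ell x+O(\|x\|^2)$. Linearising (16) gives $\ell A_0=0$, $\ell B_i=1$, and $\ell B_j=0$ for $j\ne i$. Hence $\ell A_i=0$, the matrix $A_i$ is Hurwitz on $\ker\ell$, and $\ell y$ is constant.

By (15), the stable spectral component of $\Delta$ is $O(\alpha(\delta+\alpha))$. For the remaining component we use (16), which prevents the nonlinear terms from accumulating:
$$|\ell\Delta(t)|\le C\alpha(\delta+\alpha)+C(|z_i|+\eta)t.$$
As in Step 3, for small fixed $\delta$ no event occurs while $(|z_i|+\eta)t\le\delta\alpha$.

When $|z_i|>\delta\alpha$ we use $\tau_k\ge c$ instead. In both cases (14) yields
$$\tau_k\ge\frac{c\,\alpha}{|z_i|+\eta}\ge\frac{c}{\langle\phi_k\rangle+\eta/\alpha}.$$
Apply Lemma 2.5(b) with $\epsilon=Ch+\eta/\alpha$. If $\epsilon=0$, then $Q$ is arbitrary and $N_i(t)=o(t)$. For Diophantine $\alpha$, taking $X=\min\{t,1/\epsilon\}^{1/2}$ in (8) gives (10).

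*Step 5: lower bounds.* The function $\pi$ is bounded on $\mathcal N$, and $|z_i|\ge c\alpha\langle\phi_k\rangle$ for all $k\ge0$. For $\eta=0$, (16) therefore gives $\tau_k\le C_\alpha/\langle\phi_k\rangle$.

Lemma 2.5(c) covers nonresonant $\alpha$. If $\theta$ is rational and $\phi_0$ is irrational, (7) bounds $\langle\phi_k\rangle$ below, so $\tau_k$ is bounded. This proves (iii).

For (iv), take $d_i=-\eta$ while $u_i\ge g_i$ and $d_i=\eta$ otherwise, with the other components zero. Then (16) gives $\tau_k\le C_\alpha/(\langle\phi_k\rangle+\eta)$. By equidistribution of (7),
$$\limsup_{k\to\infty}\frac{t_k}{k}\le C_\alpha\int_0^1\frac{d\phi}{\langle\phi\rangle+\eta}\le C_\alpha\ln\frac1\eta.\qquad∎$$

The next result verifies the damping condition. It uses the *linear law* $u_c=-\mu\xi$, $\mu>0$, which is the limit of (2) as $\omega\to\infty$ and $\gamma_2\to0$ with $4\rho/\omega=\mu$. The convergence is $C^1$ on compact sets where $\xi,\zeta\ne0$, $\|q\|,\|\dot q\|<1$, and $-\mu\xi$ is interior to the input box.

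**Proposition 3.2.** Let Assumption 2.1 hold.

(a) Let $n=1$, $\gamma_2=0$, $m=M(q^*)$, $f=F$ and $\kappa=G'(q^*)\ge0$. If $mK^2-fK+\kappa\le0$, the damping condition holds, whatever $\rho$ and $\omega$. The joint is stiff if $\kappa>0$, and cyclic if $M$ and $G$ are constant.

(b) For any $n$ and any inertial coupling, use the linear law. Let $S=DG(q^*)$ be symmetric positive semidefinite, and let $F=\lambda F_0$ with $F_0$ positive diagonal. For large $\lambda$:

- every joint with $\partial M/\partial q_i\equiv0$ and $G_i$ constant is cyclic and satisfies the damping condition;
- if $S\operatorname{diag}(|g_j|/K_j)$ is strictly diagonally dominant by rows, all joints are stiff and satisfy it.

(c) Within the stiff class, and within the cyclic class, the damping condition survives small changes of $(A_0,B,H)$. Thus (a) extends to small $\gamma_2>0$, and (b) extends to (2) with $4\rho/\omega=\mu$, large $\omega$ and small $\gamma_2$.

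*Proof:* We work with the linearisation and write $q$ for $q-q^*$. The filter contributes only the eigenvalue $-\gamma_1$ in (a) and (b).

(a) Here $gv=-\mu(\dot q+Kq)$ for some $\mu>0$. With $\bar v=-\mu Kq/g$ and $b=f-mK-\kappa/K\ge0$,
$$m\dot v=-\mu z-\frac\kappa Kv-b(v-\bar v),\qquad \dot{\bar v}=K(v-\bar v).$$
For $z=v+w$ with $|w|\le1$, the square $\max\{|v|,|\bar v|\}\le1$ is invariant. So $\Lambda_1\le1$.

Each point of $\mathcal R$ is the endpoint of a trajectory in $\mathcal R$ defined on $(-\infty,0]$, along which $|\dot v|\le C$. If $v(0)=0$, then
$$|\bar v(0)|\le\int_0^\infty Ke^{-Ks}\min\{1,Cs\}\,ds<1.$$
For $z=0$, the quantity $\max\{|v|,|\bar v|\}$ does not increase, so $\Gamma_1<1$. The spectral claims follow from the characteristic polynomial $ms^2+fs+\kappa$.

(b) The matrix $A_i$ describes a mechanical system with positive definite mass and damping. Its stiffness is $S+\mu K$ with the entry $\mu K_i$ removed. This is positive definite if $S_{ii}>0$, and has a one-dimensional kernel if row $i$ of $S$ vanishes. The spectral claims follow.

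The closed loop is
$$M\ddot q+(\lambda F_0+\mu I)\dot q+(S+\mu K)q=\operatorname{diag}(g)w.$$
Let $a_0$ and $a_1$ be the maxima of $\|q\|$ and $\|\dot q\|$ on $\mathcal R$. Differentiating $\dot q^\top M\dot q$ gives $a_1\le C(1+a_0)/\lambda$.

The variable $\tilde q=q+F^{-1}M\dot q$ satisfies $F\dot{\tilde q}=-(S+\mu K)\tilde q+O(1+a_1)$. Differentiating $\tilde q^\top F_0\tilde q$ gives $a_0\le C(1+a_1)$. Hence $a_1=O(1/\lambda)$.

Set $V_j=-\mu K_j\tilde q_j/g_j$ and $\tilde S_{jl}=S_{jl}g_l/(\mu K_lg_j)$. On $\mathcal R$ we have $V=v+O(1/\lambda)$ and
$$\frac{F_{jj}}{\mu K_j}\dot V_j=-z_j-\sum_l\tilde S_{jl}\big(V_l+O(1/\lambda)\big). \tag{17}$$
Substitute $z=v+w$. In the cyclic case this gives $|V_i|\le1+O(1/\lambda)$. In the dominant case, considering the largest $|V_j|$ gives the same bound for all $j$. So $\Lambda_i<2$.

As long as $|H_iy|\le1$, a solution of (6) solves the closed loop with $w_i=-H_iy$ and remains in $\mathcal R$. Thus (17) applies with $z_i=0$ and $V_i(0)=O(1/\lambda)$. In the cyclic case $V_i$ is constant. In the dominant case
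$$|V_i|\le\sum_{l\ne i}|\tilde S_{il}|/\tilde S_{ii}+O(1/\lambda).$$
In both cases $|H_iy|$ stays below a constant smaller than one, so $\Gamma_i<1$.

(c) The set $\mathcal R$ depends continuously on the data, so $\mathcal R\cap\ker H_i$ is upper semicontinuous. In either class, $e^{A_it}$ is a projection (zero in the stiff class) plus an exponentially decaying term, and the projection annihilates $B_j$ for $j\ne i$. Hence $e^{A_it}$ depends continuously on the data in $L^\infty(0,\infty)$, and $e^{A_it}B_j$ does so in $L^1(0,\infty)$. Therefore $\Lambda_i$ is continuous and $\Gamma_i$ is upper semicontinuous. ∎

### 3.1 Analysis of a Single Joint

Consider $m\ddot q+f\dot q+g=u$ with constants $m,f,g>0$, under (2) with $\gamma_2=0$. Put
$$\sigma(u)=\frac{\omega u}{4\rho+u},\qquad s_\pm=\sigma((1\pm\alpha)g),\qquad I=\big((1-\alpha)g,(1+\alpha)g\big).$$

**Theorem 3.3.** Let $h=0$, $0<\alpha<1$ and $K\le f/m$. Suppose that $\bar I$ lies in the input range and $s_+\le\min\{1,K\}$. Let $-\xi(0)$ and $-Kq(0)$ lie in $[s_-,s_+]$. Then the following hold for almost every admissible $u^0\in I$.

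(i) $N_1(t)=o(t)$ if and only if $\alpha$ is nonresonant. For Diophantine $\alpha$, $N_1(t)=O(t/\ln t)$.

(ii) If $\alpha$ is Diophantine with every exponent $p>1$, as almost every $\alpha$ is, then
$$\limsup_{t\to\infty}\frac{N_1(t)\ln t}{t}=\frac{K\big[(4\rho+g)^2-\alpha^2g^2\big]}{4\rho\,\omega f}\cdot\frac{\operatorname{artanh}\alpha}{\alpha}. \tag{18}$$

*Proof:* Discard the countably many $u^0$ whose orbit (7) meets zero, so that $u^k\ne g$ for all $k$. With $s=-\xi$, $\bar s=-Kq$ and $b=f-mK\ge0$,
$$m\dot s=g-u-b(s-\bar s),\qquad \dot{\bar s}=K(s-\bar s). \tag{19}$$
The momentum $\pi=ms+b\bar s/K$ satisfies $\dot\pi=g-u$. On the square $[s_-,s_+]^2$ we have $\Upsilon=4$ and $u_c=\sigma^{-1}(s)$.

*Step 1: order of the events.* Let the held torque $u\in I$ exceed $g$. Then $\max\{s,\bar s\}$ cannot increase, so $u_c$ cannot reach $(1+\alpha)u$. The state stays in the square until $s$ falls to $\sigma((1-\alpha)u)>s_-$. This happens in finite time because $\pi$ decreases linearly. The case $u<g$ is symmetric.

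Thus the square and $I$ are invariant, and
$$u^{k+1}=\big(1-\alpha\operatorname{sgn}(u^k-g)\big)u^k,\qquad \tau_k\,|u^k-g|=|\pi(t_{k+1})-\pi(t_k)|. \tag{20}$$
In particular, $\phi_k\in(\theta-1,\theta)$ and $\tau_k\le C_\alpha/\langle\phi_k\rangle$. For resonant $\alpha$ the $\tau_k$ are therefore bounded, and the update rate is positive. From now on $\alpha$ is nonresonant.

*Step 2: contraction between events.* For $u\in\bar I\setminus\{g\}$, start (19) at $(\sigma(u),\bar s)$ and stop at the next level specified by (20). Let $\Phi_u(\bar s)$ be the final value of $\bar s$. Along this motion
$$\dot s=\frac{K(g-u)}f\big(1+re^{-ft/m}\big)$$
for some constant $r$.

Let $\nu>0$ be $f/m$ times the duration. The displacement of $s$ has the sign of $g-u$, so $\nu+r(1-e^{-\nu})>0$. Using $\nu<\sinh\nu$, we get
$$r>-\frac{\nu}{1-e^{-\nu}}>-\frac{e^\nu+1}2.$$
Hence $|1+r|<e^\nu+r$. In particular the final crossing is transversal, so $\Phi_u(\bar s)$ is smooth in $(u,\bar s)$.

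The vector field (19) has divergence $-f/m$, so Liouville's formula gives
$$\Phi_u'=e^{-\nu}\,\frac{\dot s(\text{start})}{\dot s(\text{end})}=\frac{1+r}{e^\nu+r}\in(-1,1).$$
By compactness, the contraction is uniform when $u$ stays away from $g$.

*Step 3: the state when $u^k$ is close to $g$.* For $j\ge1$, let $a_j\in I\setminus\{g\}$ have phase $-j\theta$ modulo one. Infinitely many $a_j$ lie a fixed distance from $g$. The nested intervals
$$\Phi_{a_1}\circ\cdots\circ\Phi_{a_j}([s_-,s_+])$$
therefore shrink to a point $\bar s^*$. It lies in $(s_-,s_+)$, because $\bar s$ is a weighted average of its initial value and the values of $s$, and the last motion ends at $s=\sigma(g)$.

Along any sequence of indices with $u^k\to g$, we have $k\to\infty$ and $u^{k-j}\to a_j$ for each $j$. Every limit point of $\bar s(t_k)$ thus lies in all the nested intervals. Hence $\bar s(t_k)\to\bar s^*$ and
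$$\pi(t_k)\to\pi^*:=m\sigma(g)+b\bar s^*/K\in(fs_-/K,\ fs_+/K).$$

*Step 4: the long holds.* With $u=g$, the solution from $(\sigma(g),\bar s^*)$ keeps $s$ between $\sigma(g)$ and $\bar s^*$, away from $s_\pm$. By continuous dependence, $\tau_k\to\infty$ as $u^k\to g$.

The difference $s-\bar s$ relaxes to $(g-u^k)/f$ at rate $f/m$, so it tends to zero at the end of these holds. By (20),
$$\tau_k|u^k-g|\to\begin{cases}\pi^*-fs_-/K,&u^k\to g^+,\\ fs_+/K-\pi^*,&u^k\to g^-.\end{cases}$$
Since $|u^k-g|\sim gL|\phi_k|$, the limits $c_\pm$ of Lemma 2.5(d) exist and are positive. The unknown $\pi^*$ cancels from their sum:
$$c_++c_-=\frac{f(s_+-s_-)}{KgL}.$$

The $\tau_k$, $k\ge1$, are also bounded below, since $\dot s$ is bounded. Hence $\tau_k\ge c_\alpha/\langle\phi_k\rangle$, and Lemma 2.5(b) with (8) completes (i). Lemma 2.5(d) gives (ii), because
$$L=2\operatorname{artanh}\alpha,\qquad s_+-s_-=\frac{8\rho\omega\alpha g}{(4\rho+g)^2-\alpha^2g^2}.\qquad∎$$

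The proof of (i) applies equally to the linear law, with $\sigma(u)=u/\mu$.

### 3.2 Analysis of the Norm-Based Mechanism

**Proposition 3.4.** Let $n\ge2$, $0<\alpha<1$ and $h=\eta=0$. Let $M$ be constant with eigenvalues $m_1<m_2\le\dots\le m_n$, and let $e$ be a unit eigenvector for $m_1$. Suppose that $K$ is scalar, $F=KM$, and $G\equiv g\ne0$ is orthogonal to $e$.

Under the linear law and the norm rule (3), there is an exponentially stable limit cycle with two events per period. It persists under $C^1$-small changes of the plant and controller. In particular, it occurs for (2) with $4\rho/\omega=\mu$ if $\mu$ and then $\omega$ are large, $\gamma_2$ is small, and the torque limits are inactive.

*Proof:* Since $M\dot\xi=u-g$, the requested torque moves on a straight line between events. Successive torques are related by
$$\Psi(u)=u-\alpha\|u\|\,\frac{M^{-1}(u-g)}{\|M^{-1}(u-g)\|}.$$
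Let $u_\pm=g\pm ae$ with $a=\alpha\|g\|/\sqrt{4-\alpha^2}$. Then $\alpha\|u_\pm\|=2a$, so $\Psi(u_\pm)=u_\mp$. Moreover,
$$D\Psi(u_\pm)=I_n\mp\alpha\,\frac{e\,u_\pm^\top}{\|u_\pm\|}-2m_1(I_n-ee^\top)M^{-1}.$$
In an eigenbasis of $M$ both matrices are upper triangular. Their diagonal entries are $1-\alpha^2/2$ and $1-2m_1/m_j$ for $j\ge2$, all in $(-1,1)$.

The variables $q$ and $\zeta$ are stable linear filters of $\xi$ and do not affect $\Psi$. The second iterate of the full event map therefore has a fixed point at which its derivative has spectral radius below one. Each threshold crossing is transversal, so this map varies in a $C^1$ manner with the data, and the stable fixed point persists.

On the cycle, $\xi$ and $\zeta$ have a nonzero component along $g$, and $q,\dot q=O(1/\mu)$. The $C^1$ approximation of the linear law by (2) therefore applies. ∎

## 4 Results and Discussion

**Choice of the threshold.** It is remarked in [1] that raising $\alpha$ lowers the update frequency. In the setting of Theorem 3.3, this fails in the long run. For almost every initial torque, the rate is zero on one dense set of thresholds and positive on another. For instance, $\alpha=0.618$ gives $O(t/\ln t)$ updates, whereas $\alpha=(\sqrt5-1)/2$ satisfies $(1+\alpha)^2(1-\alpha)=1$ and gives a positive rate.

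The constant (18) does not depend on the mass, and it *increases* with $\alpha$ when $g\le4\rho$. Indeed, with $r=g^2/(4\rho+g)^2\le1/4$, it is proportional to
$$1+\sum_{j\ge1}\Big(\frac1{2j+1}-\frac r{2j-1}\Big)\alpha^{2j},$$
whose coefficients are positive.

**Relative and constant thresholds.** A continuously monitored constant threshold $\beta$ keeps $u^k$ in $u^0+\beta\mathbb Z$. Unless this lattice contains $g_i$, identity (16) forces a positive update rate on every bounded, undisturbed solution with a cyclic joint $i$. The saving is thus due to the threshold being relative.

**Joint-wise and norm rules.** In Proposition 3.4, take $M$ diagonal and perturb $g$ slightly so that no component vanishes. Under the linear law, the norm rule keeps its limit cycle. Under the joint-wise rule the joints decouple, and Theorem 3.3(i) gives a zero long-run rate for nonresonant $\alpha$ and initial data as in that theorem.

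**Limitations.** The results concern the holding phase with viscous friction, and the state must enter the stated neighbourhood. The admissible period $h$ depends on the arithmetic of $\alpha$ and may be very small. Bound (10) is shown to be sharp in $t$ and in $\eta$, but not in $h$. We have not checked the damping condition for the robots and gains used in [1].

## 5 Conclusion

A joint-wise relative threshold rotates the logarithm of the held torque. At nonresonant thresholds the transmitted values therefore come close to the unknown load, and a sufficiently damped joint holds such values for a long time. Locally and for small rational thresholds, this gives finitely many updates on stiff joints and $O(t/\ln t)$ updates on continuously monitored, undisturbed cyclic joints. The norm rule can instead lock onto a limit cycle. The exact order of the update rate as $h\to0$ remains open.
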